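# Forgetting Sets the Price of Learning Chain-of-Thought Reasoning from Atomic Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

A Chain-of-Thought (CoT) predictor can be trained on atomic steps: independent samples of single transitions, with no complete chain. If the best predictor in the class derails on an $\eta$ fraction of prompts, the known guarantee at depth $T$ is of order $T\eta$. We determine the best factor attainable by any learner. It is governed by how much the reasoning state forgets about the prompt. If a state narrows its prompt down to $K$ known, equally likely candidates, a new selection rule attains factor $1+\min\{K,T\}$, whereas step-level empirical risk minimization can lose a factor $T$ even at $K=1$. We then find the dependence on sample size. Suppose there are $N$ equiprobable prompts, at most $K$ chains through any state, and $N^\gamma$ samples per step, where $0<\gamma<1$. As $N\to\infty$, the minimax factor is $\Theta(1+\min\{T,(1-\gamma)^2K\})$ when the prompt set is known. When it is unknown, the same law holds for $\gamma>1/2$, and the factor is $\Theta(T)$ for $\gamma<1/2$. The lower bounds cover improper, randomized learners judged only on their final answers.

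## 1 Introduction

CoT reasoning offers a way to solve problems that never appear whole in the training data: learn the steps and compose them. Liang, Yuan and Zhou [1] formalize this by giving the learner $n$ independent transitions from each of the $T$ steps of a teacher. The teacher need not belong to the learner's class. They bound the final error of step-level empirical risk minimization (ERM) by a multiple of the best summed step risk plus an estimation term, and they show that the additive form is tight for arguments based on per-step risks.

Under misspecification this guarantee can be weak. Suppose some predictor reproduces the entire chain on 99% of prompts and is wrong throughout on the rest. Its summed step risk is $T/100$, so the bound is vacuous at depth 100. With complete chains, a learner could find such a predictor by counting failed chains. Atomic data do not show which mistakes belong to the same chain. We therefore ask:

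> *Is the factor $T$ a cost of the training objective or a cost of atomic data, and what property of the task decides this?*

**Contributions.** The deciding property is the *forgetting factor* $K$. A state that has lost $j$ uniform bits of its prompt has $K=2^j$.

First, we give a learner with approximation factor $1+\min\{K,T\}$ (Theorem 2). It compares two predictors only at states where their own rollouts first separate. At $K=1$ the factor is 2 at every depth.

Second, we determine the minimax error for $N$ equiprobable prompts and $n=N^\gamma$ (Theorem 5). Up to universal constants it is $\min\{1,\alpha\eta\}$, with $\alpha$ as follows.

| | $0<\gamma<1/2$ | $1/2<\gamma<1$ |
|---|---|---|
| Prompt set known | $1+\min\{T,(1-\gamma)^2K\}$ | $1+\min\{T,(1-\gamma)^2K\}$ |
| Prompt set unknown | $T$ | $1+\min\{T,(1-\gamma)^2K\}$ |

Third, when forgetting is unrestricted, every learner loses a factor $\Omega(T)$ even with $N/\mathrm{poly}(T,\log N)$ samples per step (Corollary 6). This holds for a class of two predictors and a known prompt distribution.

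## 2 Preliminaries

**Problem Setting.** Let $Z_0,\dots,Z_T$ be disjoint finite sets of states. A predictor $f$ maps $Z_{i-1}$ to $Z_i$ for each $i$. Iterating $f$ from a prompt $x\in Z_0$ gives its *chain*. The answer is a known function of the last state.

Prompts have law $\mu$, and the teacher $\psi_*$ is an arbitrary predictor. Let $\mathcal D_i$ be the law of the $i$-th transition $(z_{i-1},z_i)$ of the teacher's chain. The learner knows a class $\Psi$ and receives $n$ draws from each $\mathcal D_i$. All $nT$ draws are independent.

This includes the sliding-window model of [1] under argmax decoding: take a state to be a window together with its step index. We use zero-one losses,

$$
\operatorname{err}(f)=\mu\{x:\text{the chains of }f\text{ and }\psi_*\text{ from }x\text{ differ}\},\qquad
R_i(f)=\Pr_{\mathcal D_i}[f(z_{i-1})\ne z_i].
$$

The two chains differ exactly when $f$ is wrong at some state of the teacher's chain. Hence

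$$
\operatorname{err}(f)\le\sum_{i=1}^T R_i(f)\le T\operatorname{err}(f).\tag{1}
$$

The left inequality is the zero-one form of the decomposition in [1].

Throughout, some $f^\star\in\Psi$ has $\operatorname{err}(f^\star)\le\eta$. Our upper bounds control the chain error of a member of $\Psi$, and hence its answer error. Our lower bounds apply to the answer error of any learned map from prompts to answers.

**Notations.** For $z\in Z_0\cup\dots\cup Z_{T-1}$, let $\pi(z)$ be the probability that the teacher's chain visits $z$. Put $\pi(U)=\sum_{z\in U}\pi(z)$. We write $(y)_j=y(y-1)\cdots(y-j+1)$, and $\|\sigma\|$ for the total absolute mass of a signed measure. The letters $c,C$ denote positive universal constants.

## 3 Theoretical Analysis: Comparing Predictors at Their Forks

**Assumption 1 (Forgetting Factor).** For each nonterminal state $z$, the learner knows a list $\Lambda(z)\subseteq Z_0$ such that:

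1. if $\mu(x)>0$ and the teacher's chain from $x$ visits $z$, then $x\in\Lambda(z)$;
2. $\pi(z)\le K\mu(x)$ for every $x\in\Lambda(z)$.

**Remark 1.** The assumption covers the following cases.

- The state displays the prompt. Then $K=1$, and $\mu$ may be arbitrary and unknown.
- The state displays all but $j$ bits of the prompt, and those bits are uniform given the rest. Then $K=2^j$.
- The law $\mu$ is uniform on a known set, and at most $K$ teacher chains pass through any state. Take $\Lambda(z)$ to be that whole set. A reversible teacher has $K=1$, even if the learner cannot invert it.
- Nothing is known. Take $\Lambda(z)=Z_0$ and $K=\infty$, meaning that condition 2 is dropped.

### 3.1 Error Comparison via Forks

**Definition 1 (Fork Loss).** If the chains of $f$ and $g$ from $x$ differ, their *fork* $\varphi_{fg}(x)$ is the state from which they first take different steps. Define

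$$
A_{fg}=\{z:z=\varphi_{fg}(x)\text{ for some }x\in\Lambda(z)\},\qquad
L(f,g)=\pi\{z\in A_{fg}:f(z)\ne\psi_*(z)\}.
$$

The learner can compute $A_{fg}$ without the teacher. Each prompt has at most one fork, which prevents a failed chain from being charged at every step.

**Lemma 1 (Fork Comparison).** Under Assumption 1, all predictors $f,g$ satisfy

$$
\operatorname{err}(f)-\operatorname{err}(g)\le L(f,g)\le\min\{K,T\}\operatorname{err}(f).
$$

### 3.2 Bounds for Fork Selection

Let $\widehat L(f,g)$ be $1/n$ times the number of training pairs $(z,z')$, over all steps, with $z\in A_{fg}$ and $f(z)\ne z'$. *Fork selection* returns

$$
\widehat f\in\arg\min_{f\in\Psi}\max_{g\in\Psi}\widehat L(f,g).\tag{2}
$$

Let $d\ge1$ bound the VC dimension of the sets $\{(z,z'):f(z)\ne z'\}$, $f\in\Psi$. For a large class, we first use half of the data to reduce $\Psi$ to a finite cover.

**Theorem 2 (Fork Selection Bound).** Under Assumption 1, put

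$$
\kappa=\min\{K,T\},\qquad
\lambda=\frac{\min\{\log|\Psi|,\ d\log(2nT)\}+\log(2/\delta)}{n}.
$$

With probability at least $1-\delta$,

$$
\operatorname{err}(\widehat f)\le(1+\kappa)\eta+C\big(\sqrt{\kappa\eta\lambda}+\lambda\big).
$$

The learner needs neither $K$ nor $\eta$.

Both proofs are in Appendix A.1.

**Remark 2 (Per-Step Risks Cannot Give Theorem 2).** Let the state display the prompt and one bit, which the teacher keeps at 0. The final bit is the answer, and $K=1$. Let $f_1$ write 1 at every step on a set of prompts of mass $\eta\le1/T$. Let $f_2$ write 1 at step $i$ on the $i$-th of $T$ disjoint sets, each of mass slightly below $\eta$. Otherwise both copy the bit.

Then $R_i(f_2)<R_i(f_1)$ for every $i$. With enough data, step-level ERM selects $f_2$, whose answer error is nearly $T\eta$. Theorem 2 guarantees $2\eta+o(1)$.

## 4 Specific Analysis: The Minimax Law for Equiprobable Prompts

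On a finite state space, independent samples sometimes land on the same state or chain. These collisions restore some of the information lost in atomic data. We now determine how much they help.

### 4.1 Problem Formulation

An *$(N,K)$-task* has $\mu$ uniform on $N$ prompts and at most $K$ of their teacher chains through each nonterminal state. The learner knows $N$ and $K$. We distinguish whether it also knows the prompt set $\operatorname{supp}\mu$.

Fix $T,K\ge1$, $M\ge2$ and $\eta\in(0,1]$. Define

$$
\mathfrak E(N,n)=\sup_{(Z_i),\,|\Psi|\le M}\ \inf_{\text{learners}}\ \sup_{\text{tasks}}\ \mathbb E[\text{answer error}].
$$

The inner supremum ranges over $(N,K)$-tasks in which some member of $\Psi$ has chain error at most $\eta$.

### 4.2 Main Theoretical Results

**Theorem 3 (Upper Bound from Collisions).** Let $1\le\ell\le\sqrt K$ be an integer and let $\varepsilon,\delta\in(0,1)$. Set $\ell'=\ell$ if the prompt set is known. Otherwise set $\ell'=\ell+1$ and assume $N\ge(11K/\varepsilon)^{3\ell+3}$. If

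$$
n\ge CK^4\varepsilon^{-2}N^{1-1/\ell'}\log(2T|\Psi|/\delta),
$$

then a learner returns $\widehat f\in\Psi$ such that, with probability at least $1-\delta$,

$$
\operatorname{err}(\widehat f)\le\Big(2+\frac{K-1}{\ell^2}\Big)\eta+\varepsilon.
$$

**Theorem 4 (Lower Bounds for All Learners).** Let $\eta\ge500/N$, $n\ge1$ and $M=2$.

(a) For every integer $\ell\ge1$, if $n\le cN^{1-1/(\ell+1)}/(K^2T^3)$, then even with a known prompt set,

$$
\mathfrak E(N,n)\ge c\min\big\{1,\ \eta\,(1+\min\{T,K/\ell^2\})\big\}.
$$

(b) If the prompt set is unknown and $n\le c\sqrt N/T^3$, then $\mathfrak E(N,n)\ge c\min\{1,T\eta\}$, even for $K=1$.

These bounds match.

**Theorem 5 (Minimax Law).** Fix $\gamma\in(0,1)$ and put $n=\lfloor N^\gamma\rfloor$. For all sufficiently large $N$,

$$
c\min\{1,\alpha\eta\}\le\mathfrak E(N,n)\le C\min\{1,\alpha\eta\},
$$

where

$$
\alpha=\begin{cases}
1+\min\{T,(1-\gamma)^2K\},&\text{if the prompt set is known or }\gamma>1/2,\\
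T,&\text{if the prompt set is unknown and }\gamma<1/2.
\end{cases}
$$

The constants do not depend on $T,K,M,\eta$ or $\gamma$.

**Corollary 6 (Unrestricted Teachers).** Suppose that $\eta\ge500/N$ and $1\le n\le cN/(T^5\log^4N)$. There is a class of at most two predictors, with $\mu$ known and uniform on $N$ prompts, such that every learner has expected answer error at least $c\min\{1,T\eta\}$ on some teacher with $\min_{f\in\Psi}\operatorname{err}(f)\le\eta$.

The proofs are in Appendices A.2–A.6.

### 4.3 Discussion of the Final Bound

**Depth and forgetting.** Under Assumption 1, depth only caps the approximation factor. At sample sizes that do not grow with $N$, each forgotten bit doubles the optimal factor, up to a universal constant, until it reaches order $T$.

This gives a second reason to keep information in the reasoning state. The state-tracking requirement of [1] is that the state determine the next step. All our hard instances meet that requirement. They are hard because the learner cannot tell where a state came from.

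**Sample size.** For reversible teachers with an unknown prompt set, the factor drops from order $T$ to at most 2 as $\gamma$ crosses $1/2$. For large $K$ and $T$, a constant factor is attainable exactly when $1-\gamma=O(K^{-1/2})$.

**The hard instances.** A small group of exceptional chains merges and then visits many forks, voting for the wrong predictor at each. Single samples cannot distinguish this group from many independent correct chains. We choose the group sizes so that collisions among up to $\ell$ samples cannot distinguish them either.

## 5 Further Related Work

**Learning CoT.** Realizable learning from complete chains was introduced in [2] and sharpened to length-independent and optimal rates in [3, 4]. Interactive access to intermediate states is studied in [5]. Linear accumulation of atomic errors appears in [1, 6], and states that summarize the past are studied in [7].

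The closest lower bound is due to Rohatgi et al. [8]. Under misspecification, they show that next-token-style algorithms lose a factor linear in the horizon, while unrestricted learners with complete sequences attain a constant. Theorem 4 restricts the data and allows every algorithm.

**Tools.** Rule (2) follows the minimum-distance principle of Yatracos [9]. Settling a dispute at a step where two computations separate is familiar from refereed delegation [10]. The polynomial in Theorem 3 is the Chebyshev construction of Linial and Nisan [11]. Unbiased polynomial estimation and Poisson moment matching come from support-size estimation [12, 13]. Lemma 7 uses the standard Markov-inequality argument found in [14]. The new ingredients are the fork comparison under bounded forgetting and the teachers of Appendix A.4, which match moments jointly across all steps.

## 6 Conclusion and Future Work

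For unrestricted teachers, the factor $T$ is a cost of atomic data, and it persists until the sample nearly covers the prompt space. When forgetting is bounded and the learner can identify forks, most of that cost is due to step-level ERM and can be removed. Theorem 5 gives the tradeoff between these cases.

**Limitations & Future Work.** Our teachers are deterministic, and the benchmark is the best chain error. The learners may be expensive, since they compare pairs of predictors and enumerate candidate prompts. Theorem 5 assumes equiprobable prompts and leaves open the case $\gamma=1/2$ with an unknown prompt set. For sliding windows holding $w$ steps, our lower bound has $T/w$ in place of $T$ (Remark 3). We do not determine the optimal dependence on $w$.

## A Technical Appendices

We use Markov's polynomial inequality: if $\deg Q\le\ell$, then

$$
\max_{[0,W]}|Q'|\le\frac{2\ell^2}{W}\max_{[0,W]}|Q|.\tag{3}
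$$

### A.1 Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Let $U=\{z\in A_{fg}:f(z)\ne\psi_*(z)\}$, so that $L(f,g)=\pi(U)$.

Take a supported prompt $x$ on which the chain of $g$ is correct and that of $f$ is not. Its fork lies on the teacher's chain, and $f$ is wrong there. By condition 1 of Assumption 1, the fork belongs to $U$. Such prompts have mass at least $\operatorname{err}(f)-\operatorname{err}(g)$, and the teacher visits $U$ with probability at most $\pi(U)$. This proves the lower bound.

For each $z\in U$, choose $x_z\in\Lambda(z)$ with fork $z$. These prompts are distinct. The chain of $f$ from $x_z$ takes a wrong step at $z$, so it is not the teacher's chain. Condition 2 gives

$$
\pi(U)\le K\sum_{z\in U}\mu(x_z)\le K\operatorname{err}(f).
$$

Also $\pi(U)\le\sum_iR_i(f)\le T\operatorname{err}(f)$ by (1). ∎

*Proof of Theorem 2.* First put $\lambda_0=\log(2|\Psi|^2/\delta)/n$. The variable $n\widehat L(f,g)$ is a sum of independent Bernoulli variables with total mean $nL(f,g)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every pair satisfies

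$$
|\widehat L-L|\le\sqrt{2L\lambda_0}+\lambda_0.
$$

By (2) and Lemma 1,

$$
\widehat L(\widehat f,f^\star)\le\max_g\widehat L(f^\star,g)\le\kappa\eta+\sqrt{2\kappa\eta\lambda_0}+\lambda_0.
$$

Solving the deviation inequality for $L$ gives $L(\widehat f,f^\star)\le\kappa\eta+C(\sqrt{\kappa\eta\lambda_0}+\lambda_0)$. Lemma 1 gives $\operatorname{err}(\widehat f)\le\eta+L(\widehat f,f^\star)$. This proves the bound with $\log|\Psi|$.

For the bound with $d$, we may assume $n\ge C\log(2T/\delta)$, since it is otherwise trivial. Draw $\lfloor nT/4\rfloor$ uniform step indices. For each, take an unused pair from the first half of that step's data. By a Chernoff bound, the data run out with probability at most $\delta/3$. This simulates an i.i.d. sample from $\overline{\mathcal D}=T^{-1}\sum_i\mathcal D_i$.

Keep one predictor for each error pattern on this sample. Sauer's lemma leaves at most $(2nT)^d$ predictors. Write $E_f$ for the error set of $f$. The family $\{E_f\triangle E_{f^\star}\}$ has VC dimension at most $d$. By the $\varepsilon$-net theorem [15], with probability at least $1-\delta/3$ the representative $f$ of $f^\star$ satisfies

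$$
\overline{\mathcal D}(E_f\triangle E_{f^\star})\le C\,\frac{d\log(2nT)+\log(2/\delta)}{nT}.
$$

Moreover $\operatorname{err}(f)\le\eta+T\,\overline{\mathcal D}(E_f\triangle E_{f^\star})$. Apply the finite-class bound to the representatives, using the second half of the data and confidence parameter $\delta/3$. ∎

### A.2 Proof of Theorem 3

We replace the number of chains through a state by a polynomial that varies less on $[1,K]$.

**The polynomial.** Put $\beta=1+(K-1)/\ell^2\le K$. For $K=1$, let $P(b)=b$. Otherwise let $\mathsf T_\ell$ be the Chebyshev polynomial and set

$$
t=\mathsf T_\ell\Big(\frac{K+1}{K-1}\Big),\qquad
P(b)=\frac{t-\mathsf T_\ell\big(\frac{K+1-2b}{K-1}\big)}{t-1}.
$$

We have $|\mathsf T_\ell|\le1$ on $[-1,1]$. On $[1,\infty)$ it is increasing, and $t\ge1+2\ell^2/(K-1)$. Hence

$$
P(0)=0,\qquad P\ge1\text{ on }[1,K],\qquad0\le P\le\beta\text{ on }[0,K].
$$

For $Y\sim\operatorname{Poi}(pb)$, form $\widehat P(Y)$ by replacing each $b^j$ in $P$ with $(Y)_j/p^j$. This estimator is unbiased and vanishes at $Y=0$. The identity $(Y)_r(Y)_s=\sum_j\binom rj\binom sj j!\,(Y)_{r+s-j}$ gives

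$$
\operatorname{Var}\widehat P(Y)=\sum_{j=1}^{\ell}\frac{(b/p)^j}{j!}P^{(j)}(b)^2.
$$

By (3) and $\ell^2\le K$, we have $|P^{(j)}|\le2^jK$ on $[0,K]$. With $y=4K/p$, the variance is therefore at most

$$
V:=2K^2\max\{y,y^\ell\}.
$$

**The comparison.** Fix $f,g$. Define

$$
b(z)=N\pi(z),\qquad\nu(z)=\mu\{x:\varphi_{fg}(x)=z\},\qquad U=\{z:b(z)\ge1,\ f(z)\ne\psi_*(z)\}.
$$

For weights $0\le u\le\nu$, let $W_u=\sum_{z\in U}u(z)P(b(z))$. A prompt whose fork lies in $U$ has an incorrect $f$-chain, so

$$
W_u\le\beta\operatorname{err}(f).\tag{4}
$$

Let $v(z)$ be the mass of prompts with fork $z$ on which the chain of $g$ is correct. Then $v$ is supported on $U$, and

$$
v\le\min\{\nu,K/N\},\qquad\sum_zv(z)\ge\operatorname{err}(f)-\operatorname{err}(g).\tag{5}
$$

Take $\operatorname{Poi}(pN)$ samples from each step. Let $Y_z$ count the pairs $(z,z')$ with $z'\ne f(z)$. These counts are independent. They have law $\operatorname{Poi}(pb(z))$ on $U$ and vanish elsewhere.

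**Known prompt set.** The learner computes $u=\min\{\nu,K/N\}$ and $\widehat W=\sum_zu(z)\widehat P(Y_z)$. By (5), $W_u\ge\operatorname{err}(f)-\operatorname{err}(g)$. Choose $y=\varepsilon^2N^{1/\ell}/(72K^3)$. Since $\sum_zu(z)^2\le K/N$,

$$
\mathbb E(\widehat W-W_u)^2\le KV/N\le\varepsilon^2/36.
$$

**Unknown prompt set.** Choose $y=N^{1/(\ell+1)}$ and $h=\lceil180K^2\varepsilon^{-2}y^\ell\rceil$. Take two further batches of $h$ prompts from the first-step data. Let $H$ be the set of forks in the first batch, and let $\widehat\nu$ be the empirical fork frequencies in the second. Put

$$
u=\nu\,\mathbf 1_{H^c},\qquad\widehat W=\sum_{z\notin H}\widehat\nu(z)\widehat P(Y_z).
$$

By (5), removing $H$ loses at most $hK/N$ of the mass of $v$. The assumption on $N$ makes this at most $\varepsilon/3$. Thus $W_u\ge\operatorname{err}(f)-\operatorname{err}(g)-\varepsilon/3$.

We have $\mathbb E\widehat\nu(z)^2\le\nu(z)^2+\nu(z)/h$ and

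$$
\mathbb E\sum_{z\notin H}\nu(z)^2=\sum_z\nu(z)^2(1-\nu(z))^h\le1/h.
$$

Given $H$, the quantity $\mathbb E[\widehat W\mid H,\widehat\nu]$ is an average of $h$ independent terms in $[0,K]$ with mean $W_u$. The law of total variance gives

$$
\mathbb E(\widehat W-W_u)^2\le(2V+K^2)/h\le\varepsilon^2/36.
$$

**Selection.** In either case, (4) and Chebyshev's inequality show that, with probability at least $3/4$,

$$
\operatorname{err}(f)-\operatorname{err}(g)-2\varepsilon/3\le\widehat W\le\beta\operatorname{err}(f)+\varepsilon/3.\tag{6}
$$

Take the median over $O(\log(2T|\Psi|/\delta))$ independent repetitions, using the same data for all pairs $f,g$. With probability at least $1-\delta/2$, all the medians satisfy (6). A Poisson tail bound shows that the stated $n$ supplies enough data at every step, except with probability $\delta/2$.

Use the medians in rule (2). Applying (6) to $(\widehat f,f^\star)$ and to all pairs $(f^\star,g)$ gives $\operatorname{err}(\widehat f)\le(1+\beta)\eta+\varepsilon$. ∎

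### A.3 Two Lemmas for the Lower Bound

**Lemma 7 (Extrapolation).** Let $R,\ell\ge1$ be integers and let $y\in\{0,1\}$. There is a signed measure $\tau_y$ on the integers in $[R,4R\ell^2]$ with $\|\tau_y\|\le2$ and $\int Q\,d\tau_y=Q(y)$ whenever $\deg Q\le\ell$.

*Proof.* Call these integers the nodes, and let $B=\max_{[0,4R\ell^2]}|Q|$. By (3), $|Q'|\le B/(2R)$ on that interval. Every point of the interval is within $R$ of a node, so $B\le\max_{\rm nodes}|Q|+B/2$. Evaluation at $y$ therefore has norm at most 2 with respect to the maximum norm on the nodes. Extend it to all functions on the nodes by the Hahn–Banach theorem. ∎

**Lemma 8 (Poisson Mixtures).** Let $\xi,\xi'$ be random nonnegative vectors with coordinate sums at most $B$. Suppose their mixed moments agree up to total degree $\ell\ge1$. Given either vector, draw independent Poisson counts with means $p$ times its coordinates. If $2pB\le1$, the two laws of the counts have total variation distance at most $(2pB)^{\ell+1}$.

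*Proof.* In multi-index notation, the probability of a count vector $\mathbf j$ is

$$
\sum_{r\ge0}\frac{(-1)^rp^{r+|\mathbf j|}}{r!\,\mathbf j!}\,\mathbb E\big[\|\xi\|_1^r\,\xi^{\mathbf j}\big].
$$

Terms with $r+|\mathbf j|\le\ell$ agree for the two vectors. For either vector, the absolute values of the remaining terms, summed also over $\mathbf j$, total at most $\sum_{i>\ell}(2pB)^i/i!\le(2pB)^{\ell+1}$. ∎

### A.4 Proof of Theorem 4(a)

**Step 0: The baseline bound.** Keep every prompt in its own sequence of states, and let the last step append an answer bit. The class contains the predictor that always appends 0. The teacher appends independent fair bits on $\lfloor\eta N\rfloor$ fixed prompts and 0 elsewhere. Since $n\le N/2$, each bit is unseen with probability at least $1/2$. Every learner thus has expected error at least $\eta/8$.

Put

$$
R=\Big\lfloor\min\Big\{\frac{T-1}{3},\frac{K}{4\ell^2}\Big\}\Big\rfloor.
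$$

The baseline proves the claim if $R<104$. Assume $R\ge104$. It suffices to prove error at least $c\min\{1,R\eta\}$.

**Step 1: The states and the class.** A *lane* consists of one state in each of $Z_1,\dots,Z_T$. Create

$$
G=\lfloor N\min\{\eta,1/R\}/500\rfloor
$$

disjoint *columns*. The hypotheses ensure $G\ge1$. Each column has lanes $(r,j)$ for $0\le r\le R$ and $j\in\{0,1\}$. The answer in lane $(r,j)$ is $j$.

Each lane with $r\ge1$ has one *track prompt*. The other $N-2RG$ prompts form a *pool*. Each pool prompt has a private lane with answer 0.

Let $\Psi=\{f_+,f_-\}$. Both predictors send each prompt to its own lane. The predictor $f_+$ never changes lanes afterwards. The predictor $f_-$ does the same, except that at step $3r$ it exchanges $(r,0)$ and $(r,1)$, for $1\le r\le R$. The two give opposite answers on every track prompt.

Call the four possible transitions within pair $r$ at step $3r$ *fork edges*. The straight ones have sign $+$ and the crossing ones have sign $-$.

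**Step 2: The teachers.** A column has a type, *plain* or *touring*, integers $1\le a\le K$ and $0\le b\le K$, and a sign $s$. Plain columns have $b=0$. The teacher acts as follows.

- At step 1, track prompts enter their lanes. In addition, $a-1$ pool prompts enter each lane with $r\ge1$, and $b$ pool prompts enter each lane with $r=0$.
- At step $3r$, it acts on pair $r$ as $f_s$ does.
- In a touring column, it exchanges $(r,j)$ with $(0,j)$ at steps $3r-1$ and $3r+1$, for both values of $j$.
- Every other step preserves the lane. Unused pool prompts follow their private lanes.

Thus in a touring column the same two groups of $b$ chains visit all $R$ pairs of forks. No state carries more than $K$ chains.

To index the first-step edges of recruited pool prompts, give each lane $K$ *slots*. Independently in each lane, activate a uniformly random subset of the required size, $a-1$ or $b$. Pool prompts are assigned to the active slots of all columns by a uniformly random injection.

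The *mass* of an edge is the number of teacher chains that use it. A column has three kinds of edges.

1. A first-step edge has mass 1 for a track prompt, or the activity indicator for a slot.
2. A fork edge of sign $s'$ has mass $u\mathbf 1\{s=s'\}$, where $u=a$ in a plain column and $u=b$ in a touring column.
3. Every other edge has mass $0$, $a$ or $b$. Which one depends only on the edge and the type.

The last statement holds because the two lanes in a pair always carry equal mass.

**Step 3: The priors.** Take $\tau_0,\tau_1$ from Lemma 7. Their nodes lie in $[R,K]$. Put

$$
\rho(da)=\delta_1(da)-\frac{\tau_1(da)}a,\qquad\theta=\int\frac{\tau_1(da)}a.
$$

Writing $Q(a)=Q(0)+aQ_1(a)$ shows that

$$
\int Q\,d\rho=(1-\theta)Q(0)\qquad(\deg Q\le\ell).\tag{7}
$$

Define a signed measure on the parameters $(\text{type},a,b)$ by

$$
\sigma=\begin{cases}
\rho(da)/a,&\text{on plain columns},\\
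-\rho(da)\,\tau_0(db)/b,&\text{on touring columns}.
\end{cases}
$$

In world $\omega\in\{+,-\}$, draw the parameters of each column independently from $|\sigma|/\|\sigma\|$. Set $s=\omega\operatorname{sign}\sigma$, with the sign evaluated at the drawn parameters.

Call a column *regular* if it is plain with $a=1$. This atom has $\sigma$-mass $+1$. Hence $\|\sigma\|\ge1$, and the teacher follows $f_\omega$ on regular columns. Since $\int a\,d|\rho|\le3$ and $\|\rho\|\le2$,

$$
\int_{\rm irregular}a\,d|\sigma|\le\frac2R+3\cdot\frac2R=\frac8R,\qquad\int b\,d|\sigma|\le4.
$$

A column carries $2Ra+2b$ chains. So the number $X$ of chains in irregular columns satisfies $\mathbb EX\le24G$.

Condition both priors on $\mathcal E=\{X\le480G\}$, which has probability at least $0.95$. On this event, $2RG+X\le N/2$, so the pool is large enough and at least $N/2$ of its prompts remain unused. Also $\operatorname{err}(f_\omega)\le X/N\le\eta$. Every teacher in the conditioned priors is therefore admissible, and $\mathbb E[X\mid\mathcal E]\le26G$.

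**Step 4: Matching moments.** We claim that, before conditioning, the edge masses of a column have the same mixed moments up to degree $\ell$ in both worlds.

A monomial with no fork edge does not depend on $\omega$. A monomial with fork edges of both signs is zero. In any remaining monomial, all fork edges have one sign $s'$. Its average over the active slots has the form

$$
\mathbf 1\{s=s'\}\,u\,Q_{\rm type}(a,b),\qquad\deg Q_{\rm type}\le\ell-1.
$$

Indeed, $i$ distinct slots in a lane are all active with probability $(a-1)_i/(K)_i$ or $(b)_i/(K)_i$.

The difference between the expectations in the two worlds is $\pm\|\sigma\|^{-1}\int uQ_{\rm type}\,d\sigma$. By (7) and Lemma 7,

$$
\begin{aligned}
\int uQ_{\rm type}\,d\sigma
&=\int Q_{\rm plain}(a,0)\,\rho(da)-\iint Q_{\rm touring}(a,b)\,\rho(da)\,\tau_0(db)\\
&=(1-\theta)\big(Q_{\rm plain}(0,0)-Q_{\rm touring}(0,0)\big).
\end{aligned}
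$$

Consider the factors left after removing one fork edge. If any comes from a step after the first, both polynomials vanish at $(0,0)$. Otherwise all are first-step edges, and the two polynomials coincide. In both cases the difference is zero.

**Step 5: Indistinguishability.** Put $p=100Tn/N$, so that

$$
p\le100c\,N^{-1/(\ell+1)}/(K^2T^2).
$$

Give the learner $\operatorname{Poi}(pN)$ samples per step. By Chebyshev's inequality, every step has at least $n$ samples except with total probability $0.02$. Given the teacher, edge counts are independent Poisson variables with means $p$ times their masses.

Let $Y$ collect the counts in all columns, with recruited prompts indexed by their slots. Let $I$ be the number of unused pool prompts, and let $J$ be the number of these whose private chain is sampled at least once. Given the column parameters, $J$ is independent of $Y$ and has law $\operatorname{Bin}(I,q)$, where $q=1-e^{-pT}\le pT\le1/2$.

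The data can be generated from $(Y,J)$ without knowing $\omega$. Draw the counts on the $J$ private chains from their common law conditioned on being nonzero. Assign distinct uniformly random pool names to these chains and to the observed slots. Then order the samples of each step at random. It thus suffices to compare the laws of $(Y,J)$.

For $i\ge N/2$, unimodality and the standard bound on the largest binomial probability give

$$
\operatorname{TV}\big(\operatorname{Bin}(i,q),\operatorname{Bin}(i+1,q)\big)=q\max_j\Pr[\operatorname{Bin}(i,q)=j]\le C\sqrt{q/N}.
$$

Before conditioning, regard $I$ as the pool size minus the number of active slots. Each column has at most $4RK$ active slots, so the standard deviation of $I$ is at most $4RK\sqrt G\le K\sqrt{TN}$. Let $I_0=\lceil\mathbb EI\rceil\ge N/2$. Under either conditioned prior, replacing $J$ by an independent $\operatorname{Bin}(I_0,q)$ variable changes the law of $(Y,J)$ in total variation by at most

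$$
C\,\mathbb E\big[|I-I_0|\bigm|\mathcal E\big]\sqrt{q/N}\le CKT\sqrt p\le C\sqrt c.
$$

Removing the conditioning then changes the law of $Y$ by at most $0.05$ in each world.

The columns are now independent. Each has total edge mass at most $2KT^2$. By Step 4 and Lemma 8, the two laws of $Y$ differ by at most

$$
G(4pKT^2)^{\ell+1}\le(400c)^{\ell+1}.
$$

For small enough $c$, the two laws of the original training data therefore have total variation distance at most

$$
2(0.02+0.05+C\sqrt c)+(400c)^2\le1/2.
$$

**Step 6: The answer error.** Let $e_\omega$ be the number of track prompts on which the learner's answer differs from that of $f_\omega$. Always $e_++e_-\ge2RG$. By Step 5,

$$
\tfrac12\big(\mathbb E_+e_++\mathbb E_-e_-\big)\ge RG/2.
$$

The learner disagrees with the teacher on at least $e_\omega-X$ prompts. Its expected answer error, averaged over the two priors, is thus at least

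$$
\frac{(R/2-26)G}{N}\ge\frac{RG}{4N}\ge\frac{\min\{1,R\eta\}}{4000}.\qquad∎
$$

**Remark 3 (Sliding Windows).** Encoding each state as one block of $k=O(\log(NT))$ tokens realizes the construction with window length $m=k$. If $m=wk$, a sample reveals a path of up to $w$ consecutive transitions. In that case, insert $w$ lane-preserving steps after step 1 and after every fork or exchange step, and use the observable paths in place of edges.

A path through a fork edge then contains no prompt, exchange or second fork. Path masses again have the three forms in Step 2, so the proof gives part (a) with $\min\{T/w,K/\ell^2\}$ in the conclusion.

### A.5 Proof of Theorem 4(b)

Let $R=\lfloor(T-1)/3\rfloor$. If $R=0$, use Step 0 above. Otherwise use the same lanes and predictors, and give lanes $(0,0)$ and $(0,1)$ their own prompts as well. Form

$$
G=\lfloor N\min\{\eta/2,\ 1/(2R+2)\}\rfloor
$$

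pairs of columns. In each pair, independently choose one column uniformly at random.

In world $\omega$, the chosen column is plain with sign $\omega$, and only its $2R$ track prompts are in the support. The other column is touring with sign $-\omega$, and only its two prompts with $r=0$ are in the support. No prompts are recruited. Pad the support to size $N$ with fixed private prompts. No chains merge, and $\operatorname{err}(f_\omega)\le2G/N\le\eta$.

Every fork edge has expected mass $1/2$ in both worlds. All other masses are independent of $\omega$. Each pair has total edge mass at most $2T^2$. Poissonize with $p=100Tn/N$ as before.

Fix one pair and condition on which of its columns is plain. Apply Lemma 8 with $\ell=1$ to the other pairs. The fixed pair is sampled with probability at most $2pT^2$. The two laws of the data therefore differ by at most

$$
0.04+N(4pT^2)^2+2pT^2\le1/2.
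$$

Each supported track prompt in this pair has opposite answers in the two worlds. Averaged over $\omega$, the learner answers it incorrectly with probability at least $1/4$. Summing over the pairs gives expected error at least $RG/(2N)\ge c\min\{1,T\eta\}$. ∎

### A.6 Proofs of Theorem 5 and Corollary 6

*Proof of Theorem 5.* Put $t=1/(1-\gamma)$. For the lower bound, take $\ell=\lfloor t\rfloor$. Then $\gamma<1-1/(\ell+1)$ and $K/\ell^2\ge(1-\gamma)^2K$, so Theorem 4(a) applies for large $N$. For an unknown prompt set and $\gamma<1/2$, use Theorem 4(b).

For the upper bound, Theorem 2 with $\Lambda(z)=Z_0$ and $K=\infty$ always gives expected error $(1+T)\eta+o(1)$.

If the prompt set is known, put $\ell_0=\lceil t\rceil-1$. If it is unknown and $\gamma>1/2$, put $\ell_0=\lceil t\rceil-2$. In both cases $\ell_0\ge\max\{1,t/3\}$. Take $\ell=\min\{\ell_0,\lfloor\sqrt K\rfloor\}$. The exponent $1-1/\ell'$ in Theorem 3 is then below $\gamma$, and

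$$
(K-1)/\ell^2\le\max\{9(1-\gamma)^2K,\ 4\}.
$$

Apply Theorem 3 with $\varepsilon=\delta=\eta/2$, and use whichever of the two learners has the better bound. ∎

*Proof of Corollary 6.* Apply Theorem 4(a) with $\ell=\lceil\log N\rceil$ and $K=T\ell^2$. Then $N^{-1/(\ell+1)}\ge1/e$, $K^2T^3=T^5\ell^4$ and $\min\{T,K/\ell^2\}=T$. ∎
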